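# Exactly Efficient Uniform-Price Markets for Three or More Prosumers with Strictly Curved Utilities: A Scalar Bidding Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prosumers who trade at a uniform price through scalar-parameterized bids can move that price, and this ordinarily costs welfare. We show that the loss can be removed entirely. We consider at least three prosumers, any number of resources, and smooth, increasing, concave utilities with strictly curved indifference surfaces. Utilities may couple the resources and need not be quasilinear. Each prosumer bids one scalar per resource, and each resource is settled at one price: the clearing price times an explicit common factor. Every pure Nash equilibrium in which all resources are traded is exactly Pareto efficient and individually rational. Such an equilibrium exists for sufficiently elastic bid functions if the market has a regular competitive equilibrium with no zero trade. A second, more artificial mechanism of the same bid dimension needs no tuning. All its pure equilibria are efficient, and one exists whenever utilities are quasilinear or the market has a regular competitive equilibrium. For one resource, we also show that no continuously differentiable scalar mechanism delivers the competitive allocation at the competitive price in quadratic markets, outside a null set. A case study illustrates the construction.

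## I. Introduction

Mechanisms for dividing a resource among selfish agents are commonly judged by how much the agents must communicate, whether they all face the same price, and how much welfare their strategic behavior destroys. Proportional allocation [1] uses scalar bids and one price, and can lose a quarter of the optimal welfare [2]. It was shown in [3] to be optimal within a class of smooth market-clearing mechanisms with concave payoffs.

Efficient equilibria can be obtained with scalar bids by designing payments that give all agents the same marginal price [3], [4], [5]. Those mechanisms charge different agents different unit prices. This paper achieves the same equalization with one unit price, in a market where the buyers' payments must exactly finance the suppliers.

### A. Bidding strategy: scalar bids at a uniform price

Scalar-parameterized bidding was developed for suppliers in [6] and for two-sided markets in [7], [8]. Alawad, Zaman, Alshehri and Başar [9] brought it to prosumers, whose bids determine whether they buy or supply. They asked which bidding rule minimizes the welfare loss. The equilibrium allocation of their rule maximizes a distorted welfare function.

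The best uniform-price guarantees that we know of are asymptotic. The energy sharing mechanism of [10] approaches the optimum as the number of prosumers grows. For one-sided markets with arbitrary concave valuations, Caragiannis, Fotakis and Skoulakis [11] use demand functions of constant elasticity $1/\alpha$ and obtain the tight price of anarchy $(1+\sqrt\alpha)^2/(1+2\sqrt\alpha)$. This tends to one as $\alpha\to0$, but exceeds one for each $\alpha>0$. Our buyers submit the same kind of function, and what is new is the settlement price.

### B. Prosumer markets as exchange economies

A peer-to-peer market with $N$ prosumers, $L$ resources and money is an exchange economy, and a bidding rule for it is a strategic market game [12]. Equilibria of smooth market games tend to be inefficient [13]. Competitive outcomes can be recovered if traders quote both prices and quantities [14], [15].

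The communication needed for this is well understood. Under regularity conditions, $NL$ real numbers are needed to verify efficiency even with obedient agents [16]. Reichelstein and Reiter [17] showed that implementing the competitive allocations with strategic agents takes strictly more. Hurwicz [18] showed that, under continuity and richness assumptions, an efficient and individually rational mechanism must have the competitive allocations among its equilibrium outcomes. Together, these results suggest that one scalar per prosumer per resource is too little.

### C. Mechanism design objectives and contributions

We show that it is enough when $N\ge3$ and preferences are smooth and strictly curved. As in [9], the solution concept is pure Nash equilibrium.

The construction starts from an unusual feature of [9]. In a conventional market, the price moves against a prosumer who trades more, so there is too little trade. In [9] it moves in the prosumer's favor, so there is too much. We make it move against one side and in favor of the other, with exactly the same elasticity for everyone. Market power remains, but it no longer distorts the allocation.

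Theorem 2 gives an anonymous, closed-form mechanism whose equilibria are efficient whenever all resources are traded. Such equilibria exist near any regular competitive equilibrium without zero trades, once an elasticity parameter is large enough. Theorem 3 removes the tuning, the no-trade equilibria and the restriction on zero trades, still with $NL$ numbers. Neither result conflicts with [17], [18], because competitive allocations need only be limits of our equilibrium outcomes. Theorem 4 shows, for one resource and continuously differentiable mechanisms, that this gap cannot be closed.

Section II presents the mechanism and the market. Section III treats price-taking prosumers, and Section IV strategic ones. Section V works through an example, and Section VI concludes. Proofs are in the appendices.

## II. Bidding Mechanism and Market Model

Let $\mathcal N=\{1,\dots,N\}$, $N\ge3$, be the set of prosumers. There are $L\ge1$ divisible resources, such as energy in $L$ periods. Prosumer $i$ has a net purchase $q_i\in\mathbb R^L$, whose negative entries represent supply. It receives money $y_i\in\mathbb R$ and has utility $U_i(q_i,y_i)$. Its feasible purchases form a set $X_i$, and $s_{max}>0$ bounds its supply of each resource.

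**Assumption 1.** $X_i\subset[-s_{max},Ns_{max}]^L$ is compact and convex, with $0$ in its interior. If $x\in X_i$ and $x_\ell\le x'_\ell\le Ns_{max}$ for all $\ell$, then $x'\in X_i$.

The upper limit never binds in a balanced feasible allocation, since the others supply at most $(N-1)s_{max}$. Coupling constraints, such as a limit on total net supply over all periods, are allowed.

**Assumption 2.** $U_i$ is twice continuously differentiable near $X_i\times\mathbb R$. On $X_i\times\mathbb R$ it is concave, its first partial derivatives are positive, and its Hessian is negative definite on the hyperplane orthogonal to its gradient.

Utilities are *quasilinear* if $U_i(q_i,y_i)=S_i(q_i)+y_i$. The curvature condition then says $\nabla^2S_i\prec0$. The model of [9] is the quasilinear case with $L=1$. Its two assumptions imply Assumption 2: they require $S_i'>0$ and $(1+q/c)S_i'(q)$ decreasing for a constant $c>0$, which rules out $S_i''=0$.

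An allocation is *feasible* if $q_i\in X_i$, $\sum_iq_i=0$ and $\sum_iy_i=0$. It is *efficient* if it is feasible and no feasible allocation Pareto dominates it. It is *individually rational* if $U_i(q_i,y_i)\ge U_i(0,0)$ for all $i$. With quasilinear utilities, efficiency means that $\boldsymbol q$ is the unique solution of

$$\max_{\boldsymbol q}\ \sum_iS_i(q_i)\quad\text{subject to}\quad\sum_iq_i=0,\quad q_i\in X_i. \tag{1}$$

Each resource has its own market, so we describe one and drop the index $\ell$. The operator announces $K\ge2$ and sets $a=NK$ and $b=K$. Prosumer $i$ chooses $\theta_i\in\mathbb R$, which stands for the function

$$Q(\theta_i,\lambda)=\begin{cases}\theta_i\lambda^{-a},&\theta_i\ge0,\\ \theta_i\lambda^{b},&\theta_i<0.\end{cases} \tag{2}$$

Let $n^+$ and $n^-$ count the positive and negative bids, and let $\Theta^+$ and $\Theta^-$ be the sums of their absolute values. The market is *open* if $n^+,n^-\ge1$. Otherwise nothing is traded or paid. An open market clears at

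$$\lambda=(\Theta^+/\Theta^-)^{1/(a+b)},\qquad q_i=Q(\theta_i,\lambda),$$

with volume $V=\Theta^+\lambda^{-a}=\Theta^-\lambda^b$. Every prosumer pays $pq_i$, where

$$p=\lambda G^{\gamma},\qquad G=\frac1V\prod_{j:\,\theta_j\ne0}|q_j|,\qquad \gamma=\frac1{a(n^+-1)-b(n^--1)}. \tag{3}$$

Since $n^--1\le N-2$, the denominator vanishes only when $n^+=n^-=1$, and in that case we set $\gamma=0$. Thus $|\gamma|\le1/K$ always, and $\gamma>0$ whenever $n^+\ge2$.

Resources and money balance at every bid profile, and a zero bid guarantees zero trade. Any balanced $\boldsymbol q$ without zero entries, together with any $p>0$, is produced by exactly one bid profile:

$$\lambda=pG^{-\gamma},\qquad\theta_i=\begin{cases}q_i\lambda^{a},&q_i>0,\\ q_i\lambda^{-b},&q_i<0.\end{cases} \tag{4}$$

## III. Perfect Competition and Competitive Equilibrium

We need a version of price taking in which the marginal price may differ from the price paid. Let $m_i=\nabla_qU_i/\partial_yU_i$ be prosumer $i$'s vector of marginal values. Given $\boldsymbol\gamma\in(-1,1)^L$, a *$\boldsymbol\gamma$-equilibrium* is a pair $(\boldsymbol q,p)$ with $p\in(0,\infty)^L$, $q_i\in X_i$ and $\sum_iq_i=0$, such that

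$$\big(m_i(q_i,-p\cdot q_i)-\mu\big)\cdot(x-q_i)\le0\quad\text{for all }i\text{ and }x\in X_i, \tag{5}$$

where $\mu_\ell=(1+\gamma_\ell)p_\ell$. Its allocation is $(q_i,-p\cdot q_i)_{i\in\mathcal N}$. A *competitive equilibrium* is a $\boldsymbol0$-equilibrium.

We call a competitive equilibrium *regular* in either of two cases:

- The utilities are quasilinear.
- Each $q_i$ is interior to $X_i$, and the system $m_i(q_i,-p\cdot q_i)=p$ $(i\in\mathcal N)$, $\sum_iq_i=0$ has a nonsingular Jacobian in $(\boldsymbol q,p)$.

The second is the usual nondegeneracy condition, in the spirit of [19]. The following facts are standard in substance, and Appendix A proves them.

**Theorem 1.** *Under Assumptions 1 and 2:*

*(a) Every $\boldsymbol\gamma$-equilibrium has an efficient allocation.*

*(b) Every quasilinear market has a competitive equilibrium.*

*(c) A regular competitive equilibrium extends to a continuous family $(\boldsymbol q(\boldsymbol\gamma),p(\boldsymbol\gamma))$ of $\boldsymbol\gamma$-equilibria for $\boldsymbol\gamma$ near $\boldsymbol0$.*

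## IV. Strategic Prosumers and Nash Equilibrium

Let $\mathcal G_K$ be the game in which each prosumer chooses its $L$ bids, anticipating their effect on quantities and prices. Its payoff is $U_i(q_i,-p\cdot q_i)$ if $q_i\in X_i$, and $-\infty$ otherwise. Thus, as in the equilibrium analysis of [9], a deviating prosumer must respect only its own constraints. An equilibrium is *open* if all $L$ markets are open.

We first explain why the settlement rule has to change. The proof is in Appendix B.

**Lemma 1.** *Let $L=1$, and let the utilities be quasilinear and satisfy Assumption 2. Suppose that prosumers submit $C^1$ functions $Q_i(\theta_i,p)$, with $\theta_i$ in an open interval, and trade at the clearing price. Consider a Nash equilibrium near which this price is $C^1$ in the bids, and at which every $\partial_\theta Q_i\neq0$, $\sum_j\partial_pQ_j\ne0$, and every $q_i$ is interior to $X_i$. If there is any trade, the equilibrium is inefficient.*

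The next lemma describes what a prosumer faces under (3). It concerns one open market. When all bids are nonzero and $i$ is not alone on its side, let $\gamma_i$ be the exponent in (3) after $i$ changes sides, and put

$$c_i=G^{\gamma_i-\gamma}(1-|q_i|/V)^{-\gamma_i}.$$

If $i$ is alone on its side, put $\gamma_i=0$ and $c_i=1$. Define

$$\eta_K(\boldsymbol q,p)=\max_i\frac p{|q_i|}\Big(|\gamma|+|1-c_i|+2c_i|\gamma_i|\Big). \tag{6}$$

For a fixed sign pattern, $\eta_K$ is continuous. It tends to zero locally uniformly as $K\to\infty$, because $|\gamma|,|\gamma_i|\le1/K$.

**Lemma 2.** *Consider an open market with at least three nonzero bids and outcome $(\boldsymbol q,p)$. Let $\theta_i\ne0$.*

*(a) The bids with the sign of $\theta_i$ correspond one-to-one to all quantities $x$ with the sign of $q_i$. The payment for $x$ is*

$$T_i(x)=p\,x\,(x/q_i)^\gamma. \tag{7}$$

*In particular, $T_i'(q_i)=(1+\gamma)p$ for every such $i$.*

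*(b) If all bids are nonzero, any bid of $i$ yields a quantity $x$ and a payment $T$ with*

$$|T-pq_i-(1+\gamma)p(x-q_i)|\le\eta_K(\boldsymbol q,p)\,(x-q_i)^2. \tag{8}$$

Appendix C contains the proof. Part (a) is the central identity: all traders face the same marginal price, whatever their side or market share. One side necessarily faces a nonconvex payment, so first-order conditions do not establish an equilibrium. Part (b) controls all deviations, including withdrawal and changing sides.

We can now state the first main result, proved in Appendix D.

**Theorem 2.** *Let $N\ge3$, and let Assumptions 1 and 2 hold.*

*(a) For every $K\ge2$, every open Nash equilibrium of $\mathcal G_K$ is efficient and individually rational. If utilities are quasilinear and $L=1$, there is at most one open equilibrium.*

*(b) Let $(\boldsymbol q^*,p^*)$ be a regular competitive equilibrium with $q^*_{i\ell}\ne0$ for all $i,\ell$. For all sufficiently large $K$, the game $\mathcal G_K$ has an open, strict Nash equilibrium. These equilibria can be chosen so that their outcomes converge to $(\boldsymbol q^*,p^*)$ as $K\to\infty$.*

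The parameter $K$ affects whether an open equilibrium exists and how the gains are shared. Efficiency is exact at every $K$ for which one exists.

In a quasilinear market, the equilibrium is also easy to compute. Solve the true welfare program (1), with multiplier $\mu$. If no trade is zero, set $p_\ell=\mu_\ell/(1+\gamma_\ell)$ and apply (4). By (8), these bids form an equilibrium whenever $\nabla^2S_i\preceq-2\sigma I$ on $X_i$ for all $i$, and $\eta_K\le\sigma$ in every market. For $L=1$, a zero trade occurs only if some $S_i'(0)$ equals $\mu$ exactly.

Theorem 2 has three limitations. The threshold for $K$ depends on the market, zero trades are excluded, and a market can stay closed because nobody bids in it. The second main result removes all three.

**Theorem 3.** *For every $N\ge3$ and $L\ge1$ there is a mechanism, depending only on $N$ and $L$, with these properties. Each prosumer submits one number in $\mathbb R\setminus\mathbb Z$ per resource. Each resource has one positive price, trades always balance, and quantities and prices are real-analytic on the bid space. Under Assumptions 1 and 2:*

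*(a) Every Nash equilibrium is efficient and individually rational.*

*(b) Every regular competitive equilibrium is a limit of Nash equilibrium outcomes. In particular, a Nash equilibrium exists in every quasilinear market.*

The construction is in Appendix E. The prosumers use the integer parts of their bids to agree on $K$ and on their roles. Disagreement is handled by unanimity and dissent rules of the kind introduced by Maskin [20]. This makes the mechanism less natural than (2)–(3), and its purpose is to establish what is possible in dimension $NL$. In particular, one mechanism has zero welfare loss for all utility profiles that satisfy the two assumptions of [9], when $N\ge3$.

Our last result, proved in Appendix F, shows that such discrete devices do not amount to an additional real bid. Take $L=1$ and $X_i=[-s_{max},Ns_{max}]$, with

$$S_i(x)=\mu x-\tfrac\epsilon2(x-q_i^*)^2, \tag{9}$$

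where $\mu>0$, $\sum_iq_i^*=0$ and $q_i^*>-s_{max}$. For small $\epsilon>0$ the assumptions hold, and the competitive equilibrium is $(\boldsymbol q^*,\mu)$.

**Theorem 4.** *Consider any mechanism whose action spaces are open subsets of $\mathbb R$, and whose balanced allocation and single price are $C^1$ in the bids. For almost every $(\boldsymbol q^*,\mu)$, the following hold in the markets (9).*

*(a) No Nash equilibrium has the outcome $(\boldsymbol q^*,\mu)$.*

*(b) Any given compact set of bid profiles contains no efficient, individually rational Nash equilibrium once $\epsilon$ is small enough.*

Within this class, then, efficient equilibria must almost always use a noncompetitive price. Their bids must also leave every compact set as the utilities flatten.

## V. Case Study

Let $N=3$, $L=1$, $s_{max}=3$ and $X_i=[-3,9]$. We use exponential utilities, as does the case study of [9]:

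$$S_i(x)=\frac7{6\beta}e^{\beta q_i^*}\big(1-e^{-\beta x}\big),\qquad\boldsymbol q^*=(1,1,-2).$$

The efficient allocation is $\boldsymbol q^*$, with common marginal value $7/6$. Take $K=2$. Then $a=6$, $b=2$, $\gamma=1/6$ and $G=1$. Formula (4) gives $p=\lambda=1$ and $\boldsymbol\theta=(1,1,-2)$.

At these bids, the factor in (3) leaves the price unchanged and alters only its response to a deviation. By (7) and Appendix B, the marginal prices are:

| Settlement rule | Each buyer | Supplier |
|---|---|---|
| Clearing price $\lambda$ | $11/10$ | $5/6$ |
| Price (3) | $7/6$ | $7/6$ |

First let $\beta=1$. A buyer pays $x^{7/6}$ for $x\ge0$, so its best purchase is $x=1$, with payoff $\frac76(e-1)-1>1$. If it supplies $z$ instead, it receives $\sqrt{z/2}$ by (12) below, at a cost of at least $3z$. That yields at most $1/24$.

The supplier receives $2(z/2)^{7/6}$ for supplying $z$, and closes the market if it changes sides. The logarithm of its marginal revenue over its marginal cost is $\frac16\log(z/2)-(z-2)$. This function is concave and vanishes at $z=2$ with negative slope, so the best supply is $0$ or $2$. Supplying $2$ earns $2-\frac76(1-e^{-2})>0$. The bids therefore form an efficient Nash equilibrium, even with a monopolist supplier and the smallest allowed $K$.

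Now let $\beta=0.1$. The only candidate for an open equilibrium is unchanged, but the supplier's cost is about $2.11$ and its revenue is $2$. Hence $\mathcal G_2$ has no open equilibrium. Theorem 2(b) restores one for large $K$. Flatter utilities thus call for more elastic bids.

## VI. Conclusion and Future Directions

With at least three prosumers and smooth, strictly curved preferences, scalar bids and uniform prices are compatible with exact efficiency, budget balance and voluntary participation. It suffices to give all prosumers the same markup. Efficient equilibria can be guaranteed in every quasilinear market satisfying our assumptions, and under income effects whenever there is a regular competitive equilibrium.

Our results concern pure equilibria under complete information. They do not address learning dynamics or transmission constraints. Individual capacities can also be violated away from equilibrium. It would be valuable to know whether equal markups can be combined with feasibility at every bid profile, and whether Theorem 3 holds with a connected bid space.

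## Appendix A: Proof of Theorem 1

(a) Put $y_i=-p\cdot q_i$ and $\alpha_i=\partial_yU_i(q_i,y_i)>0$. For any feasible allocation $(q_i',y_i')_i$, concavity and (5) give

$$\frac{U_i(q_i',y_i')-U_i(q_i,y_i)}{\alpha_i}\le\mu\cdot(q_i'-q_i)+y_i'-y_i.$$

The right sides sum to zero, so there is no Pareto improvement.

(b) Program (1) has a solution $\boldsymbol q^*$ by compactness. The point $\boldsymbol0$ is balanced and interior to $\prod_iX_i$, so the balance constraint has a Lagrange multiplier $p^*$. Each $q_i^*$ maximizes $S_i(x)-p^*\cdot x$ over $X_i$, which gives (5). Since $q^*_{i\ell}\le(N-1)s_{max}$, Assumption 1 allows this coordinate to increase. Hence $p_\ell^*\ge\partial_\ell S_i(q_i^*)>0$.

(c) In the quasilinear case, take $\boldsymbol q(\boldsymbol\gamma)=\boldsymbol q^*$ and $p_\ell(\boldsymbol\gamma)=p^*_\ell/(1+\gamma_\ell)$. Otherwise, apply the implicit function theorem to the $C^1$ system

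$$m_{i\ell}(q_i,-p\cdot q_i)=(1+\gamma_\ell)p_\ell,\qquad\sum_iq_i=0.$$

For small $\boldsymbol\gamma$, prices remain positive and purchases remain interior. ∎

## Appendix B: Proof of Lemma 1

Write $w_j=\partial_pQ_j$ and $W=\sum_jw_j$. Differentiating the clearing condition gives

$$\frac{\partial p}{\partial\theta_i}=-\frac{\partial_\theta Q_i}W,\qquad\frac{\partial q_i}{\partial\theta_i}=\partial_\theta Q_i\,\frac{W-w_i}W.$$

The first-order condition of prosumer $i$ is therefore

$$(S_i'(q_i)-p)(W-w_i)=-q_i. \tag{10}$$

When $W\neq w_i$, its marginal price is $p-q_i/(W-w_i)$.

At an interior efficient allocation, all $S_i'(q_i)$ equal one number $\mu$. Summing (10) gives $(\mu-p)(N-1)W=0$, so $\mu=p$. Then (10) forces $\boldsymbol q=\boldsymbol0$. ∎

## Appendix C: Proof of Lemma 2

(a) For a buyer, $q_i=\theta_i(\Theta^-/\Theta^+)^{a/(a+b)}$. Hence $\partial\log q_i/\partial\log\theta_i\ge b/(a+b)$, and $\theta_i\mapsto q_i$ is a bijection of $(0,\infty)$. For a supplier, the same argument applies to absolute values, with $a$ and $b$ exchanged.

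Let $P_i$ be the product of the absolute values of the other nonzero bids. If $i$ buys, then (2) and $V=\Theta^-\lambda^b$ give

$$G=\frac{|q_i|\,P_i\,\lambda^{-a(n^+-1)+bn^-}}{\Theta^-\lambda^b}=\frac{|q_i|P_i}{\Theta^-}\,\lambda^{-1/\gamma}.$$

If $i$ supplies, then $V=\Theta^+\lambda^{-a}$ gives

$$G=\frac{|q_i|\,P_i\,\lambda^{-an^++b(n^--1)}}{\Theta^+\lambda^{-a}}=\frac{|q_i|P_i}{\Theta^+}\,\lambda^{-1/\gamma}.$$

In both cases $\lambda$ cancels from (3), leaving

$$p=\big(|q_i|P_i/\Theta^{\mathrm{opp}}\big)^\gamma, \tag{11}$$

where $\Theta^{\mathrm{opp}}$ is the total for the side opposite to $i$. The numbers $P_i$, $\Theta^{\mathrm{opp}}$ and $\gamma$ stay fixed while $\theta_i$ keeps its sign. This proves (7).

(b) For $|g|<1$ and $u\ge0$, let $\phi_g(u)=u^{1+g}-1-(1+g)(u-1)$. Taylor's formula gives

$$\phi_g(u)=g(1+g)(u-1)^2\int_0^1(1-s)(1-s+su)^{g-1}\,ds.$$

The integrand is at most $(1-s)^g$, so $|\phi_g(u)|\le|g|(u-1)^2$.

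Let $E$ be the expression inside the absolute value in (8). Suppose first that $x=uq_i$ with $u\ge0$. The case $u=0$ covers a zero bid and a bid that closes the market. Then $E=pq_i\phi_\gamma(u)$, and (8) follows.

Otherwise, $i$ changes sides and the market stays open, so $x=-vq_i$ with $v>0$. Apply (11) to the new profile, and express the other bids through the original outcome using (4). This gives

$$\frac{P_i}{\Theta^{\mathrm{opp}}}=\lambda^{k}\,\frac{\prod_{j\ne i}|q_j|}{V-|q_i|}.$$

Here $k=a(n^+-2)-bn^-$ for a former buyer, and $k=an^+-b(n^--2)$ for a former supplier. In either case $k=1/\gamma_i$. The new price is therefore

$$\lambda\left(\frac{vG}{1-|q_i|/V}\right)^{\gamma_i}=p\,c_i\,v^{\gamma_i}. \tag{12}$$

It follows that

$$E=pq_i\Big[\gamma(1+v)+(1-c_i)v-c_i\big(v^{1+\gamma_i}-v\big)\Big].$$

Now $v^{1+\gamma_i}-v=\phi_{\gamma_i}(v)+\gamma_i(v-1)$ has absolute value at most $2|\gamma_i|(1+v)^2$. Hence

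$$|E|\le p|q_i|\big(|\gamma|+|1-c_i|+2c_i|\gamma_i|\big)(1+v)^2.$$

Since $(x-q_i)^2=q_i^2(1+v)^2$, this proves (8). ∎

## Appendix D: Proof of Theorem 2

**Participation.** Bidding zero in every market earns $U_i(0,0)$. Every equilibrium is therefore feasible and individually rational.

Suppose that $i$ bids zero in market $\ell$ at an open equilibrium. A positive bid would make $n^+\ge2$, so the resulting exponent $\gamma'$ would be positive. By Lemma 2(a), $i$ could buy any $x>0$ for $Cx^{1+\gamma'}=o(x)$, where $C$ is a constant. A small purchase is feasible by Assumption 1 and has positive marginal utility, so it is profitable. Hence all bids at an open equilibrium are nonzero.

**Efficiency.** Let $\gamma_\ell$ be the exponent in market $\ell$, and put $\mu_\ell=(1+\gamma_\ell)p_\ell$. Fix $x\in X_i$. For small $t>0$, the point $q_i+t(x-q_i)$ lies in $X_i$ and has the same signs as $q_i$. By Lemma 2(a), prosumer $i$ can obtain it, and its total payment has derivative $\mu\cdot(x-q_i)$ at $t=0$. The derivative of its payoff is thus

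$$\partial_yU_i\;(m_i-\mu)\cdot(x-q_i),$$

which must be nonpositive. This is (5), and Theorem 1(a) gives efficiency.

**Uniqueness.** Let utilities be quasilinear and $L=1$. Efficiency determines $\boldsymbol q$, and hence $\gamma$. A buyer's quantity is interior, so $(1+\gamma)p=S_i'(q_i)$ determines $p$. Then (4) determines the bids. This completes (a).

**A curvature estimate.** We claim that for each compact $Z\subset X_i\times\mathbb R$ there is $\sigma>0$ such that

$$U_i\big(x,\ y-m_i(q,y)\cdot(x-q)+\sigma\|x-q\|^2\big)<U_i(q,y) \tag{13}$$

for all $(q,y)\in Z$ and $x\in X_i\setminus\{q\}$.

Let $h(x)=U_i(x,y-m_i(q,y)\cdot(x-q))$. This function is concave, and $\nabla h(q)=0$. Assumption 2 gives $\nabla^2h(q)\prec0$. By compactness and continuity, there are $c,r>0$, independent of $(q,y)\in Z$, such that $h(x)\le h(q)-c\|x-q\|^2$ for $x\in X_i$ with $\|x-q\|\le r$.

For $\|x-q\|>r$, concavity along the segment gives $h(x)\le h(q)-cr\|x-q\|$. With $D=\max\{r,\operatorname{diam}X_i\}$, we obtain

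$$h(x)\le h(q)-\frac{cr}D\|x-q\|^2\quad\text{on }X_i.$$

Let $M$ bound $\partial_yU_i$ on the compact set of arguments used in defining $h$. By concavity, extra money $\sigma\|x-q\|^2$ raises utility by at most $M\sigma\|x-q\|^2$. Taking $\sigma=cr/(2DM)$ proves (13).

**A test for equilibrium.** Restrict the family in Theorem 1(c) to a small closed cube around $\boldsymbol0$. Choose one $\sigma$ for which (13) holds for all prosumers at all allocations of this family. Let $(\boldsymbol q,p)$ be a member, and suppose that a deviation gives $i$ a purchase $x\in X_i$ for a total payment

$$T\ge p\cdot q_i+\mu\cdot(x-q_i)-\sigma\|x-q_i\|^2. \tag{14}$$

By (5), the inequality remains true with $m_i$ in place of $\mu$. By (13) and monotonicity in money, the deviation is unprofitable. It is strictly worse if $x\ne q_i$.

**Existence.** Let $\boldsymbol\gamma^K$ consist of the exponents (3) for the sign patterns of $\boldsymbol q^*$. As $K\to\infty$, we have $\boldsymbol\gamma^K\to\boldsymbol0$, so $(\boldsymbol q(\boldsymbol\gamma^K),p(\boldsymbol\gamma^K))\to(\boldsymbol q^*,p^*)$. For large $K$, the signs agree with those of $\boldsymbol q^*$. The bids (4) then produce this outcome, with exponents exactly $\boldsymbol\gamma^K$.

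For large $K$ we also have $\eta_K\le\sigma$ in every market. Summing (8) over the markets gives (14) for every deviation. Any change in a prosumer's bids changes its purchase, so the equilibrium is strict. ∎

## Appendix E: Proof of Theorem 3

**The mechanism.** A *label* is either a name $j\in\mathcal N$ or a pair $(K,B)$, where $K\ge2$ is an integer and $\emptyset\ne B\subsetneq\mathcal N$. Enumerate the labels by $\mathbb Z$. A bid $\xi_i\in(k,k+1)$ is read as label $k$ together with the real number $r_i=\tan(\pi(\xi_i-k-\frac12))$. Each market is run separately by the following rules.

1. If all labels are $(K,B)$, apply (2)–(3) with $\theta_i=e^{r_i}$ for $i\in B$ and $\theta_i=-e^{r_i}$ otherwise.

2. If all labels are the name $j$, let $\rho=\frac1{N-1}\sum_{i\ne j}r_i$, and set
$$p=e^{r_j},\qquad q_j=r_j-\rho,\qquad q_i=r_i-\rho-\frac{q_j}{N-1}\quad(i\ne j).$$

3. If everyone except $j$ uses the name $j$, and $j$ does not, set $p=e^\rho$ with $\rho$ as above, $q_j=r_j$, and $q_i=-r_j/(N-1)$ for $i\ne j$.

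4. In any other case where exactly $N-1$ labels agree, set $p=1$ and $\boldsymbol q=\boldsymbol0$.

5. If no $N-1$ labels agree, let $t=\sum_ir_i$, and set $p=e^t$ and $\boldsymbol q=t\sin t\,(N-1,-1,\dots,-1)$.

Since $N\ge3$, these cases are exclusive and exhaustive. Each rule balances trades and is analytic in $\boldsymbol r$.

**Participation.** A prosumer can secure zero trade in any market. If the others' labels agree, it chooses a different label and $r_i=0$. If they do not, it chooses an unused label and makes $t=0$ under Rule 5. Hence every equilibrium is feasible and individually rational.

**Labels agree in equilibrium.** Suppose two prosumers use different labels in some market, and let $i$ be a third. By choosing an unused label, $i$ invokes Rule 5 and controls $t$. The function $t\sin t$ takes each real value at arbitrarily large positive and negative $t$. Thus $i$ can obtain any quantity at an arbitrarily high price, and also at an arbitrarily low positive price.

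If $i$ currently trades in this market, it can keep its quantity and improve its price. If it does not, it can buy $s_{max}$ at a negligible price, which is feasible by Assumption 1. Both deviations are profitable. In equilibrium, every market therefore follows Rule 1 or Rule 2.

**Efficiency.** Under Rule 2, prosumer $j$ can invoke Rule 3 and obtain the same quantity at price $e^\rho$. This saves $(e^{r_j}-e^\rho)(r_j-\rho)$, which is positive unless $r_j=\rho$. Hence $p=e^\rho$ in equilibrium, and $j$ can obtain any quantity at price $p$ through Rule 3.

Each $i\ne j$ can do the same within Rule 2. Indeed, $r_i$ does not affect the price, and $q_i$ is affine in $r_i$ with slope $1-\frac1{N-1}+\frac1{(N-1)^2}>0$. Set $\gamma_\ell=0$ for such a market.

Under Rule 1, Lemma 2(a) applies. In every market, therefore, each prosumer can vary its quantity locally at the common marginal price $(1+\gamma_\ell)p_\ell$. The efficiency argument of Appendix D gives (5), proving (a).

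**Choice of the exponents.** Fix a regular competitive equilibrium, and take the cube and the constant $\sigma$ from Appendix D. With income effects, changing the exponent in one market can disturb a zero trade in another. We handle this by a maximality argument.

Call $\boldsymbol\gamma$ in the interior of the cube *admissible* if, at $(\boldsymbol q(\boldsymbol\gamma),p(\boldsymbol\gamma))$, every market $\ell$ with $\gamma_\ell\ne0$ satisfies three conditions:

- No trade in that market is zero.
- $\gamma_\ell$ is the exponent (3) for its sign pattern and some integer $K_\ell\ge2$.
- $\eta_{K_\ell}<\sigma$ in that market.

The vector $\boldsymbol0$ is admissible. Choose an admissible $\boldsymbol\gamma$ with as many nonzero entries as possible.

Suppose a market $\ell$ has $\gamma_\ell=0$ and no zero trade. Replace $\gamma_\ell$ by the exponent for its sign pattern and a large integer $K_\ell$. As $K_\ell\to\infty$, the change in the outcome tends to zero. All nonzero trades then keep their signs, and the strict inequalities in the other markets persist. Moreover, $\eta_{K_\ell}\to0$ in market $\ell$. The new vector is admissible for large $K_\ell$, which contradicts maximality. Thus every market with $\gamma_\ell=0$ has a prosumer who does not trade in it.

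**Existence.** Let $(\boldsymbol q,p)=(\boldsymbol q(\boldsymbol\gamma),p(\boldsymbol\gamma))$. In a market with $\gamma_\ell\ne0$, let everyone use the label $(K_\ell,B)$, where $B$ is the set of buyers, together with the bids (4). A deviator either keeps the label or obtains zero trade under Rule 4. Both possibilities satisfy (8).

In a market with $\gamma_\ell=0$, let everyone name a non-trader $j$ and choose $r_i=\log p_\ell+q_{i\ell}$. Rule 2 produces the required outcome. A deviator who obtains $x$ pays $p_\ell x$, with one exception: if $j$ deviates within Rule 2, it pays $p_\ell xe^x\ge p_\ell x$.

Summing over the markets gives (14) for every deviation, so these bids form a Nash equilibrium. The cube can be taken arbitrarily small, so the outcome can be made arbitrarily close to the competitive one. Together with Theorem 1(b), this proves (b). ∎

## Appendix F: Proof of Theorem 4

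The map $\boldsymbol\theta\mapsto(\boldsymbol q,p)$ is $C^1$ from an open subset of $\mathbb R^N$ into the $N$-dimensional space $\{\sum_iq_i=0\}\times\mathbb R$. By Sard's theorem, the images of the points where its derivative is singular form a null set. Fix $(\boldsymbol q^*,\mu)$ outside this set, with every $q_i^*\ne0$.

An efficient Nash equilibrium has $\boldsymbol q=\boldsymbol q^*$, which is interior. Its first-order conditions are

$$(\mu-p)\frac{\partial q_i}{\partial\theta_i}=q_i^*\frac{\partial p}{\partial\theta_i},\qquad i\in\mathcal N. \tag{15}$$

If $p=\mu$, then $\nabla p=0$. The derivative of the outcome map is then singular at a point with image $(\boldsymbol q^*,\mu)$, contrary to our choice. This proves (a).

Individual rationality gives $(\mu-p)q_i^*\ge-\frac\epsilon2(q_i^*)^2$. Applying this to a buyer and to a supplier yields $|\mu-p|\le\frac\epsilon2\max_i|q_i^*|$.

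Suppose a compact set contained efficient, individually rational equilibria along a sequence $\epsilon\to0$. A limit point would have the outcome $(\boldsymbol q^*,\mu)$ and would satisfy (15) by continuity. Again $\nabla p=0$ there, a contradiction. This proves (b). ∎
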